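# A SHORT PROOF OF WATANABE'S THEOREM ON THE ROBBINS-MONRO METHOD WITH TIME VARYING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

The procedure of Robbins and Monro [10] locates a zero of an unknown regression function from noisy observations. It starts at a constant $X_1$ and moves by the rule

$$X_{n+1}=X_n-a_nY_n, \tag{1.1}$$

where $a_n>0$ and $Y_n$ is an observation made at $X_n$. We let the regression function change with time, so that the conditional mean of $Y_n$ is $M_n(X_n)$.

Two problems arise. One is to follow a moving root $\theta_n$ of $M_n$. The other is to reach a fixed point $\theta$ at which the $M_n$ need not vanish. Dupač [4] and Young and Westerberg [16] studied the first problem when the root is unique. Watanabe [14] treated both without uniqueness. His main theorem, Theorem 3.1 of [14], asserts that $X_n-\theta_n\to0$ almost surely and in mean square. It assumes a restoring drift of sufficient total strength outside a shrinking neighbourhood of $\theta_n$, a linear growth bound, summable noise variances, and slow movement of $\theta_n$. Theorem 4.1 of [14] is its counterpart in Hilbert space.

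The proofs in [14] verify a contraction inequality and then quote the theorems of Dvoretzky [5] and Venter [13], which carry the difficulty. Dvoretzky's proof was shortened by Wolfowitz [15] and again by Derman and Sacks [2]. The last of these was chosen for formalization in [12] as the shortest available. It works with the absolute error, so the noise must be multiplied by a random sign and shown, through the Chebyshev inequality and the Borel-Cantelli lemma, to fall below an auxiliary null sequence. It yields only the almost sure statement. Robbins and Siegmund [11] obtained that statement in Hilbert space from their theorem on almost supermartingales.

We give a direct proof of both of Watanabe's convergence theorems, with both modes of convergence. It rests on two observations.

1. On the line, the error can be bounded *from one side at a time*. The noise then enters additively and unchanged, and a step that overshoots the root needs no separate treatment.
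2. The resulting bound is linear in the largest block sum of the noise. Hence the *supremum* of the errors is square integrable, and mean square convergence follows by dominated convergence, with no second argument.

The only martingale result used is Doob's $L^2$ inequality.

Arguing along a fixed sample path goes back to Blum [1]; see also Kulkarni and Horn [8]. Lemma 1 below is a signed variant of the lemma on real sequences in [2], which is the closest earlier work, and the recursion in its proof is that of Lindley [9]. In Hilbert space we borrow two devices. We pass to the squared distance and a scalar martingale, as do Jiang and Xiao [6] in their version of the Derman-Sacks proof. We also divide by a running maximum and sum by parts, as do Karandikar and Rao [7]. Our contribution is the combination of observations 1 and 2.

Section 2 contains two lemmas. Section 3 proves the main theorem, and Section 4 derives the Hilbert space theorem from the same lemmas. The second problem is a corollary in each case. The rates of convergence in [14], which need stronger hypotheses, are not considered.

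## § 2. Preliminaries.

We write $R$ for the real line and $H$ for a real separable Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Empty sums are zero. The first lemma concerns real numbers only.

**LEMMA 1.** *Let $\varepsilon_n>0$, $b_n\ge0$ and $g_n\ge0$ satisfy $\varepsilon_n\to0$, $b_n\to0$ and $\sum g_n=\infty$. Suppose that for all $n\ge N$ we have $\varepsilon_n\le1$, $b_n\le1$ and*

$$z_{n+1}=z_n-h_n+e_n,\qquad |h_n|\le b_n(1+|z_n|), \tag{2.1}$$

$$h_n\ge0\ \text{ if } z_n>\varepsilon_n,\qquad h_n\ge g_n\ \text{ if } \varepsilon_n<z_n<\varepsilon_n^{-1}. \tag{2.2}$$

*For $N\le m\le n$ put*

$$c_m=\sup_{k\ge m}(\varepsilon_k+2b_k)\le3,\qquad R_{m,n}=\max_{m\le j\le n}\sum_{k=j}^{n-1}e_k\ge0,\qquad R_m=\sup_{n\ge m}R_{m,n}.$$

*Then*

$$z_n\le\max\{z_m,c_m\}+R_{m,n}. \tag{2.3}$$

*If moreover $R_m\to0$, then $\limsup z_n\le0$.*

PROOF. Let $n\ge m$. If $z_n>\varepsilon_n$, then $z_n-h_n\le z_n$. If $z_n\le\varepsilon_n$, then

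$$z_n-h_n\le (z_n+b_n|z_n|)+b_n\le\varepsilon_n+2b_n,$$

since the bracket is at most $0$ for negative $z_n$ and at most $\varepsilon_n+b_n$ otherwise. In either case

$$z_{n+1}\le\max\{z_n,c_m\}+e_n .$$

As $R_{m,n}\ge0$ and $R_{m,n}+e_n\le R_{m,n+1}$, induction on $n$ gives (2.3).

Now let $R_m\to0$. By (2.3), $z_n$ is bounded above, so $z_n<\varepsilon_n^{-1}$ for large $n$. If also $z_n>\varepsilon_n$ for all large $n$, then for a large fixed $m$ we would have

$$0<z_n\le z_m-\sum_{k=m}^{n-1}g_k+R_m\to-\infty\qquad(n\to\infty).$$

Hence $z_m\le\varepsilon_m\le c_m$ for infinitely many $m$. For each such $m$, (2.3) gives $\limsup z_n\le c_m+R_m$, and this bound tends to $0$. ∎

The second lemma is standard.

**LEMMA 2.** *Let $\{\mathcal A_n\}$ be increasing $\sigma$-fields. Let $\xi_n$ be real and $\mathcal A_{n+1}$-measurable, with $\mathrm E[\xi_n|\mathcal A_n]=0$ and $\sum\mathrm E\xi_n^2<\infty$. Then*

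$$G_m=\sup_{m\le j\le n}\Bigl|\sum_{k=j}^{n-1}\xi_k\Bigr|$$

*is square integrable, and $G_m\to0$ a.s.*

PROOF. Doob's inequality [3, Chapter VII] states that $\mathrm E\sup_n W_n^2\le4\sup_n\mathrm EW_n^2$ for a martingale $W_n$. Take $W_n=\sum_{k=m}^{n-1}\xi_k$. Since $G_m\le2\sup_n|W_n|$, we get $\mathrm EG_m^2\le16\sum_{k\ge m}\mathrm E\xi_k^2\to0$. The sequence $G_m$ is nonincreasing, so its limit is $0$ a.s. ∎

## § 3. *R*-case.

The following part of the standing assumption of [14] is all that we need.

**ASSUMPTION I.** The real random variables $X_n$ obey (1.1), with $X_1$ constant and $a_n>0$. The functions $M_n:R\to R$ are measurable and, with $\mathcal A_n=\sigma(X_1,\dots,X_n)$,

$$\mathrm E[Y_n|\mathcal A_n]=M_n(X_n)\quad a.s.$$

**THEOREM 3.1.** *Let Assumption I hold, and let $\{\theta_n\}$ be real numbers. Assume that for some positive numbers $\varepsilon_n\le1$, $\rho_n$, $A_n$, and for all $n$ and $x$,*

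(i) $(x-\theta_n)M_n(x)>0$ *whenever* $|x-\theta_n|>\varepsilon_n$;

(ii) $|M_n(x)|\ge\rho_n$ *whenever* $\varepsilon_n<|x-\theta_n|<\varepsilon_n^{-1}$;

(iii) $|M_n(x)|\le A_n(1+|x-\theta_n|)$;

(iv) $\sum a_n^2\,\mathrm E(M_n(X_n)-Y_n)^2<\infty$;

(v) $\varepsilon_n\to0$, $a_nA_n\to0$ *and* $\sum a_n\rho_n=\infty$;

(vi) *either* (a) $\sum|\theta_n-\theta_{n+1}|<\infty$, *or* (b) $\theta_n-\theta_{n+1}\to0$ *and, for some $0<\delta<1$ and all large $n$,*

$$|\theta_n-\theta_{n+1}|\le\delta a_n\inf_{|x-\theta_n|>\varepsilon_n}|M_n(x)|.$$

*Then $X_n-\theta_n\to0$ almost surely and in mean square. Moreover, $\mathrm E\sup_n|X_n-\theta_n|^2<\infty$.*

REMARK. Conditions (i)–(vi) are those of Theorem 3.1 of [14], where the $\theta$ printed in (ii) stands for $\theta_n$. The further assumption $M_n(\theta_n)=0$ made there is not needed. The assertion about the supremum is not stated in [14].

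PROOF. Write

$$Z_n=X_n-\theta_n,\qquad d_n=\theta_n-\theta_{n+1},\qquad U_n=a_n(M_n(X_n)-Y_n), \tag{3.1}$$

so that

$$Z_{n+1}=Z_n-a_nM_n(X_n)+d_n+U_n. \tag{3.2}$$

By (iii), (iv) and induction, each $Z_n$ is square integrable. By (3.2), $U_n$ is $\mathcal A_{n+1}$-measurable, so Lemma 2 applies with $\xi_n=U_n$.

We count $d_n$ as noise in case (a) and as drift in case (b):

$$\begin{aligned}
&\text{(a)}\quad h_n=a_nM_n(X_n), && e_n=U_n+d_n, && D_m=\textstyle\sum_{k\ge m}|d_k|,\quad\delta=0;\\
&\text{(b)}\quad h_n=a_nM_n(X_n)-d_n, && e_n=U_n, && D_m=0.
\end{aligned}$$

In both cases (2.1) holds for $z_n=Z_n$, with $b_n=a_nA_n+|d_n|\to0$. Fix a nonrandom $N$ from which on $b_n\le1$ and, in case (b), the inequality in (vi) holds.

If $n\ge N$ and $|Z_n|>\varepsilon_n$, then by (i) and (vi) the number $h_n$ has the sign of $Z_n$, and $|h_n|\ge(1-\delta)a_n|M_n(X_n)|$. By (ii) and (v), Lemma 1 therefore applies on each sample path, with $g_n=(1-\delta)a_n\rho_n$, both to $(Z_n,h_n,e_n)$ and to $(-Z_n,-h_n,-e_n)$.

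For either sign, $R_m\le G_m+D_m\to0$ a.s. Hence $Z_n\to0$ a.s., and (2.3) gives

$$\sup_{n\ge N}|Z_n|\le|Z_N|+3+G_N+D_N .$$

The right side is square integrable. Thus $\mathrm E\sup_n Z_n^2<\infty$, and $\mathrm EZ_n^2\to0$ by dominated convergence. ∎

Since $\theta_n$ need not be a root of $M_n$, the second problem is a special case of the first.

**COROLLARY 3.1.1** (Theorem 3.3 of [14]). *If Assumption I and* (i)–(v) *hold with $\theta_n\equiv\theta$, then $X_n\to\theta$ almost surely and in mean square.*

PROOF. Condition (vi)(a) holds trivially. ∎

## § 4. *H*-case.

In a Hilbert space we apply Lemma 1 to the squared distance.

**ASSUMPTION II.** Assumption I holds with $X_n$ and $Y_n$ taking values in $H$, and with measurable maps $M_n:H\to H$.

**THEOREM 4.1.** *Let Assumption II hold, and let $\{\theta_n\}\subset H$. Assume that for some positive numbers $\varepsilon_n\le1$, $\rho_n$, $A_n$, and for all $n$ and $x$,*

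(i) $(x-\theta_n,M_n(x))>0$ *whenever* $\|x-\theta_n\|^2>\varepsilon_n$;

(ii) $(x-\theta_n,M_n(x))\ge\rho_n$ *whenever* $\varepsilon_n<\|x-\theta_n\|^2<\varepsilon_n^{-1}$;

(iii) $\|M_n(x)\|^2\le A_n(1+\|x-\theta_n\|^2)$;

(iv) $\sum a_n^2\,\mathrm E\|M_n(X_n)-Y_n\|^2<\infty$;

(v) $\varepsilon_n\to0$, $\sum a_n^2A_n<\infty$ *and* $\sum a_n\rho_n=\infty$;

(vi) $\sum\|\theta_n-\theta_{n+1}\|<\infty$.

*Then $\|X_n-\theta_n\|\to0$ almost surely and in mean square. Moreover, $\mathrm E\sup_n\|X_n-\theta_n\|^2<\infty$.*

REMARK. Theorem 4.1 of [14] assumes (i)–(v) together with $\sum a_n^2<\infty$ and $\sum a_n^{-2}\|\theta_n-\theta_{n+1}\|^2<\infty$. The last two conditions imply (vi) by the Schwarz inequality, so that theorem is included here.

PROOF. We keep the notation (3.1). As before, (3.2) holds and each $z_n=\|Z_n\|^2$ is integrable. Expanding the square gives $z_{n+1}=z_n-h_n+e_n$, where

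$$h_n=2a_n(Z_n,M_n(X_n)),\qquad e_n=2(Z_n,U_n)+2(Z_n,d_n)+\|Z_{n+1}-Z_n\|^2 .$$

By (i)–(iii) and (v), Lemma 1 applies with $b_n=2a_nA_n^{1/2}$, $g_n=2a_n\rho_n$ and any large nonrandom $N$. It remains to estimate $R_{m,n}$.

Put

$$S_n=\max_{k\le n}(1+z_k)^{1/2},\qquad \xi_n=(Z_n/S_n,\,U_n).$$

The vector $Z_n/S_n$ is $\mathcal A_n$-measurable and has norm at most $1$. Hence $|\xi_n|\le\|U_n\|$ and $\mathrm E[\xi_n|\mathcal A_n]=0$, so Lemma 2 applies to $\xi_n$. From (3.2), (iii) and $S_k\ge1$,

$$e_k\le2S_k\xi_k+\beta_kS_k^2+3\|U_k\|^2,\qquad \beta_k=2\|d_k\|+3\|d_k\|^2+3a_k^2A_k .$$

Since $S_k$ is nondecreasing, summation by parts gives, for $m\le j<n$,

$$\sum_{k=j}^{n-1}S_k\xi_k=S_j\sum_{k=j}^{n-1}\xi_k+\sum_{i=j+1}^{n-1}(S_i-S_{i-1})\sum_{k=i}^{n-1}\xi_k\le S_nG_m .$$

Consequently

$$R_{m,n}\le2S_nG_m+B_mS_n^2+3Q_m, \tag{4.1}$$

where $B_m=\sum_{k\ge m}\beta_k$ and $Q_m=\sum_{k\ge m}\|U_k\|^2$. By (iv)–(vi), $B_m\to0$, $Q_m$ is integrable, and $Q_m\to0$ a.s.

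Take $N$ so large that $B_N\le1/4$. Apply (2.3) and (4.1), with $m=N$, to each of $z_N,\dots,z_n$. This yields

$$S_n^2\le S_N^2+3+2S_nG_N+\tfrac14S_n^2+3Q_N\le S_N^2+3+4G_N^2+3Q_N+\tfrac12S_n^2 .$$

Therefore $S=\sup_nS_n$ satisfies $S^2\le2S_N^2+6+8G_N^2+6Q_N$, and so $\mathrm ES^2<\infty$.

Now (4.1) gives $R_m\le2SG_m+B_mS^2+3Q_m\to0$ a.s., and Lemma 1 shows that $z_n\to0$ a.s. Since $z_n\le S^2$, dominated convergence gives $\mathrm Ez_n\to0$. ∎

**COROLLARY 4.1.1** (Theorem 4.3 of [14]). *If Assumption II and* (i)–(v) *of Theorem 4.1 hold with $\theta_n\equiv\theta$, then $\|X_n-\theta\|\to0$ almost surely and in mean square.*

PROOF. Condition (vi) holds trivially. ∎

## References

[1] J. R. BLUM, *Approximation methods which converge with probability one.* Ann. Math. Stat., **25** (1954), 382–386.

[2] C. DERMAN and J. SACKS, *On Dvoretzky's stochastic approximation theorem.* Ann. Math. Stat., **30** (1959), 601–606.

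[3] J. L. DOOB, *Stochastic Processes.* Wiley, New York (1953).

[4] V. DUPAČ, *A dynamic stochastic approximation method.* Ann. Math. Stat., **36** (1965), 1695–1702.

[5] A. DVORETZKY, *On stochastic approximation.* Proc. Third Berkeley Symp. Math. Stat. Prob., **1** (1956), 39–55.

[6] T. JIANG and L. XIAO, *Second-moment stochastic approximation methods.* arXiv:2609.36600 (2026).

[7] R. L. KARANDIKAR and B. V. RAO, *Stochastic approximation in infinite dimensions.* arXiv:2402.17258 (2024).

[8] S. R. KULKARNI and C. S. HORN, *An alternative proof for convergence of stochastic approximation algorithms.* IEEE Trans. Automatic Control, **41** (1996), 419–424.

[9] D. V. LINDLEY, *The theory of queues with a single server.* Proc. Cambridge Philos. Soc., **48** (1952), 277–289.

[10] H. ROBBINS and S. MONRO, *A stochastic approximation method.* Ann. Math. Stat., **22** (1951), 400–407.

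[11] H. ROBBINS and D. SIEGMUND, *A convergence theorem for non negative almost supermartingales and some applications.* In: Optimizing Methods in Statistics, Academic Press (1971), 233–257.

[12] K. VAJJHA, B. TRAGER, A. SHINNAR and V. PESTUN, *Formalization of a stochastic approximation theorem.* arXiv:2202.05959 (2022).

[13] J. H. VENTER, *On Dvoretzky stochastic approximation theorems.* Ann. Math. Stat., **37** (1966), 1534–1544.

[14] M. WATANABE, *On Robbins-Monro stochastic approximation method with time varying observations.* Bull. Math. Stat., **16**, No. 3–4 (1975), 73–91.

[15] J. WOLFOWITZ, *On stochastic approximation methods.* Ann. Math. Stat., **27** (1956), 1151–1156.

[16] T. Y. YOUNG and R. A. WESTERBERG, *Stochastic approximation with a non-stationary regression function.* IEEE Trans. Information Theory, **IT-18** (1972), 518–519.
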